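# Limits of Cubesat Ram Pointing by Magnetic and Air Drag Torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately magnetic torque rods and passive drag panels can hold a satellite's sensor axis along the velocity vector under bounded disturbance torques. The orbit is circular and inclined to the equator of a dipole field. For the linearized model, once the torque limit and the permitted roll exceed fixed multiples of the disturbance bound, the best worst-case pointing error over all causal controllers is found up to constants that depend only on inertia and inclination. The reciprocal of this error is the sum of a panel term and a roll term. The panel term is eventually linear in the aerodynamic stiffness, but grows only as its square root if $J_2=J_3$ or the orbit is polar. The roll term is a power law governed by the exponent $J_1/(J_1-J_2+J_3)$, and it disappears when $J_1=2(J_2-J_3)$. For the nonlinear model with free roll and bounded torques and rates, a power-law lower bound is proved under an explicit condition on inertia and inclination. When $J_2=J_3$, this bound is quadratic in the disturbance and is attained for small disturbances.

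## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $J=\mathrm{diag}(J_1,J_2,J_3)$ | Principal inertia matrix |
| $q=(\phi,\theta,\psi)$ | Roll, pitch and yaw angles |
| $y=(\theta,\psi)$ | Pointing error |
| $b,\ \tau,\ d$ | Magnetic field, rod torque, disturbance torque |
| $s_i,\ c_i$ | Sine and cosine of the magnetic inclination $i_m$ |
| $\kappa,\ U,\ R$ | Panel stiffness, torque limit, roll limit |
| $e_1,e_2,e_3$ | Coordinate unit vectors |
| $\Vert\cdot\Vert$ | Essential supremum over $t\ge0$ |
| $\langle\cdot\rangle$ | Average over one orbit |
| $\asymp$ | Equality up to constant factors |

## II. Introduction

This paper concerns the ram pointing problem studied by Sutherland, Kolmanovsky and Girard [1] for two QB50 cubesats. A spectrometer must stay within $20^\circ$ of the velocity vector, and the only actuators are magnetic rods, which exert no torque along the field. In the simulations of [1], an LQR controller loses the pointing cone under a small disturbance and recovers it once drag panels are added. This leaves open whether the panels remedy a weakness of one controller or a limitation of all controllers, and how much larger panels or stronger rods could achieve. Our aim is to answer these questions by matching lower and upper bounds.

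For the linearized model of [1], with a unit disturbance bound and sufficiently large $U$ and $R$, the best worst-case pointing error $E$ satisfies

$$
\frac1E\asymp\min\{\kappa,\ U\sqrt\kappa+\Delta\kappa\}+\min\{U^2,\ U^p,\ R^p\},
$$

where

$$
p=\frac{J_1}{J_1-J_2+J_3},\qquad \Delta=\frac{|J_2-J_3|}{J_1}\,|\cos i_m|. \tag{1}
$$

This holds for every $\kappa\ge0$, every non-equatorial orbit, and every non-flat body with $J_1\ne2(J_2-J_3)$. For the excluded non-flat bodies, no increase of rod strength or permitted roll can replace the panels.

Earlier theory for this system has concentrated on controllability and controller design. Yang [2] treats controllability without panels, and [1] extends his calculation to include them. Morozov and Kalenova [3] reduce the model with aerodynamic torques to a time-invariant one and study its controllability and optimal stabilization. Particular designs include periodic LQR [4], magnetic control with passive aerodynamics [5], and predictive control of a dual-spin satellite within a pointing cone [6]. Recent sizing studies compare disturbances with the instantaneously available torque [7]. To our knowledge, none of this work determines the error achievable over all controllers as a function of the hardware.

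That unstable zero dynamics limit performance is classical [8]. Control through points where relative degree is lost has been addressed by switching [9] and by continuation [10]. Both effects occur here, and their interaction produces the exponent $p$. Our constructions borrow the disturbance observer [11] and the input shaping idea of cancelling an oscillation by a later pulse [12].

Section III states the model and the problem. Section IV designs a control law that needs no panels, and Section V adds the panels and states the main theorem. The nonlinear model is treated in Section VI and the cubesat of [1] in Section VII. Section VIII concludes, and the appendices contain the proofs.

## III. Equations of Motion

### A. Dynamics

We choose units in which the orbital rate $n$, the moment $J_1$ and the equatorial field strength are one. Put

$$
\sigma=J_2-J_3,\qquad g=1-\sigma,\qquad \alpha=2g=2/p .
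$$

We assume throughout that $s_i>0$ and $|\sigma|<1$. The latter holds for every non-flat body and gives $0<\alpha<4$.

All vectors are resolved in the local-vertical/local-horizontal frame. With time measured from a point of extreme magnetic latitude, the dipole field of [1], [4] is

$$
b(t)=(-s_i\sin t,\ -c_i,\ 2s_i\cos t).
$$

The rods generate exactly the torques with $b\cdot\tau=0$. Since $1\le|b|\le2$, torque limits and dipole limits are equivalent up to a constant factor.

Let $O=O_1(\phi)O_2(\theta)O_3(\psi)$ be the 3-2-1 orientation matrix, and set

$$
J_L=O^TJO,\qquad H=J_L\big(-e_2+\dot\phi\,O^Te_1+\dot\theta\,O_3(\psi)^Te_2+\dot\psi\,e_3\big).
$$

Euler's equation with gravity gradient and air drag torques is

$$
\mathcal N(q):=\dot H-e_2\times H-3e_3\times J_Le_3-\tau^{ad}(q)=\tau+d. \tag{2}
$$

### B. Linearized Equations of Motion

To first order $\tau^{ad}=-\kappa(0,\theta,\psi)$, where $\kappa\ge0$ is the negative of the coefficient called $\Gamma$ in [1]. The linearized model of [1] then reads

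$$
Lq:=\begin{bmatrix}\ddot\phi-g\dot\psi+4\sigma\phi\\ J_2\ddot\theta+(\kappa+3-3J_3)\theta\\ J_3\ddot\psi+g\dot\phi+(\kappa+J_2-1)\psi\end{bmatrix}=\tau+d. \tag{3}
$$

Apart from saturation, a trajectory can be produced by the rods if and only if

$$
\mathcal Dq:=b\cdot Lq=b\cdot d. \tag{4}
$$

### C. Best Achievable Pointing Error

A *causal controller* is any map $d\mapsto\tau$ with $b\cdot\tau=0$ such that disturbances agreeing up to a given time produce torques agreeing up to that time. This includes every well-posed deterministic feedback, and it even allows $d$ to be measured.

A controller is *admissible* if the solution of (3) starting from rest satisfies $\Vert\tau\Vert\le U$ and $\Vert\phi\Vert\le R$ for every measurable $d$ with $\Vert d\Vert\le1$. Define

$$
E(\kappa,U,R)=\inf_{\text{admissible}}\ \sup_{\Vert d\Vert\le1}\Vert y\Vert .
$$

By scaling, the best error for disturbance bound $\bar d$, torque limit $\bar\tau$ and roll limit $\bar\phi$ is $\bar d\,E(\kappa,\bar\tau/\bar d,\bar\phi/\bar d)$.

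In the linear theory, all constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $J$ and $i_m$. The value of $C$ may change between occurrences.

## IV. Control Analysis and Design Without Reliance on Drag Panels

### A. Roll Dynamics at Exact Pointing

When $y\equiv0$, the left side of (4) is $-s_iZ\phi$, where

$$
Z\phi=\sin t\,(\ddot\phi+4\sigma\phi)-\alpha\cos t\,\dot\phi .
$$

The rods can therefore divert the disturbance into roll, which does not affect pointing. This fails at the times $t\in\pi\mathbb Z$, when the field has no along-track component.

The exponent $p$ has a simple heuristic explanation. Just after such a time, $Z\phi\approx t\ddot\phi-\alpha\dot\phi$, so a roll rate acquired at time $h$ is later amplified by $h^{-\alpha}$. Absorbing the disturbance in yaw until time $h$ instead costs a pointing error of order $h^2$. Setting $h^{-\alpha}=R$ suggests an error of $R^{-p}$.

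### B. Control Law Design

An *approximate inverse with bounds* $(\epsilon_0,R_0,U_0)$ is a bounded causal linear map $P$ from scalar functions $f\in L^\infty$ to trajectories $q\in W^{2,\infty}$ starting from rest such that, for $\Vert f\Vert\le1$,

$$
\Vert\mathcal Dq-f\Vert\le\tfrac12,\qquad \Vert y\Vert\le\epsilon_0,\qquad \Vert\phi\Vert\le R_0,\qquad \Vert Lq\Vert\le U_0 .
$$

**Lemma 1:** Given an approximate inverse with $\epsilon_0>0$ and $R_0,U_0\ge1$, there is a linear dynamic feedback, measuring only $q$ and $\dot q$, for which $\Vert y\Vert\le C\epsilon_0$, $\Vert\phi\Vert\le CR_0$ and $\Vert\tau\Vert\le CU_0$ whenever $\Vert d\Vert\le1$.

**Lemma 2:** Let $\sigma\ne1/2$. There is $h_0>0$ such that, if $0<h\le h_0$ and $\kappa h^2\le h_0$, an approximate inverse exists with bounds

$$
\big(Ch^2,\ Ch^{-\alpha},\ C(h^{-\alpha}+h^{-1})\big).
$$

It also satisfies $\Vert\dot y\Vert\le Ch$ and $\Vert\dot\phi\Vert\le Ch^{-\alpha}$ for $\Vert f\Vert\le1$.

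Both lemmas are proved in Appendix A.

## V. Pointing Limit with Drag Panels

### A. Cancellation of the Panel Resonance

Stiff panels turn yaw into an undamped oscillator with frequency close to $\nu=\sqrt{\kappa/J_3}$. The rods must remove the resonant part of the disturbance. They can do so through roll, except near $\pi\mathbb Z$, or through pitch if $\Delta\neq0$. The next lemma, also proved in Appendix A, covers both options.

**Lemma 3:** There are $h_1>0$ and $M_0\ge1$ with the following property. Let $M\ge M_0$ be an integer with $h:=2\pi M/\nu\le h_1$. Then:

1. An approximate inverse exists with bounds $(CM/\kappa,\ C,\ C/h)$.
2. If $\Delta M\ge M_0$, one exists with bounds $(CM/\kappa,\ C,\ C)$.

### B. The Pointing Limit

The main theorem shows that no causal controller improves on these constructions by more than a constant factor. With $p$ and $\Delta$ as in (1), write

$$
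N_P=\min\{\kappa,\ U\sqrt\kappa+\Delta\kappa\},\qquad N_R=\min\{U^2,\ U^p,\ R^p\}.
$$

**Theorem 1:** Consider the linearized model (3), and suppose that

1. the orbit is not in the plane of the magnetic equator,
2. $|J_2-J_3|<J_1$,
3. $J_1\ne2(J_2-J_3)$.

Then there is $C_0=C_0(J,i_m)$ such that, for all $\kappa\ge0$ and $U,R\ge C_0$,

$$
\frac{C_0^{-1}}{N_P+N_R}\le E(\kappa,U,R)\le\frac{C_0}{N_P+N_R}. \tag{5}
$$

For fixed $i_m$, the constant can be taken locally uniform in $J$.

If conditions 1 and 2 hold but 3 fails, then (5) holds with $N_R$ deleted, for all $\kappa,U,R\ge C_0$. In both cases the upper bound is achieved by linear dynamic state feedback.

The proof is in Appendix B. Three consequences bear on hardware design.

First, under conditions 1–3, panels change the order of the optimal error only when $\kappa$ exceeds $N_R$. For weaker panels, a suitable controller with no panels does as well, up to a constant factor.

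Second, for fixed $U$ and $R$ and large $\kappa$, the error is of order $1/\kappa$ if $\Delta\neq0$, but of order $1/(U\sqrt\kappa)$ if $\Delta=0$. The condition $J_2\ne J_3$ appears in the controllability tests of [1], [2]. On non-polar orbits, it turns out to decide the return on panel size.

Third, the panel-free error is of order $R^{-p}$ when the rods are strong enough, and $p$ takes every value in $(1/2,\infty)\setminus\{2\}$ as the inertia varies. At $p=2$, where condition 3 fails, that error stays bounded away from zero for all finite $U$ and $R$. This follows from an explicit inequality, also proved in Appendix B. For $d=\bar d\,b/|b|$, every bounded solution of (3) with $b\cdot\tau=0$, causal or not, obeys

$$
\bar d\,\langle|b|\rangle\le\frac{6s_i}{\pi}|1-2\sigma|\,\Vert\phi\Vert+\Big[c_i^2(\kappa+3-3J_3)^2+\tfrac12s_i^2(2\kappa-3g)^2\Big]^{1/2}\Vert y\Vert. \tag{6}
$$

## VI. Nonlinear Model with Free Roll

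The pointing requirement does not restrict roll, so one might hope to escape these limits by large roll maneuvers. Consider (2) with any fixed, locally Lipschitz drag torque satisfying $|\tau^{ad}(q)|\le K|y|$. This includes the satellite without panels. Define

$$
\alpha_*=2-|\sigma|\sqrt{4+\cot^2 i_m}.
$$

**Theorem 2:** Suppose $\alpha_*>0$, and fix $\Lambda>0$. There is $C=C(J,i_m,K,\Lambda)$ such that the following hold for $0<\bar d\le1/C$.

1. Fix an initial state and a time interval of one orbit. Suppose a causal controller keeps $|\tau|\le\Lambda$, $|\dot q|\le\Lambda$ and $|y|\le\epsilon$ on that interval for all $\Vert d\Vert\le\bar d$. Then
$$\epsilon\ge C^{-1}\,\bar d^{\,1+2/\alpha_*}.$$
2. If $J_2=J_3$, so that $\alpha_*=2$, this order is attained. Starting from rest at $q=0$, a dynamic state feedback keeps $|\tau|\le\Lambda$, $|\dot q|\le\Lambda$ and $|y|\le C\bar d^{\,2}$ for all time and all $\Vert d\Vert\le\bar d$.

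The proof is in Appendix C.

## VII. Case Study

The cubesat of [1] has $J=\mathrm{diag}(3654338,\ 9060235,\ 8813148)$ g·mm² and an orbital period of 5570 s. Taking $i_m=51.6^\circ$ gives

$$
\sigma\approx0.0676,\qquad p\approx1.073,\qquad \Delta\approx0.042,\qquad \alpha_*\approx1.855 .
$$

With the hardware and the roll limit fixed, the optimal error of the linearized model scales as $\bar d^{\,1+p}\approx\bar d^{\,2.07}$ for small $\bar d$. By Theorem 2, free roll and nonlinear effects at bounded rates cannot raise this exponent above $2.08$.

The test disturbance of $10^{-8}$ N·m in [1] corresponds to $\bar d\approx2.15$. Concavity gives $\langle|b|\rangle\ge\frac12\big(1+\sqrt{1+3s_i^2}\big)$, so for $\kappa=0$ inequality (6) yields

$$
2.88\le1.30\,\Vert\phi\Vert+3.06\,\Vert y\Vert .
$$

Thus, against a field-aligned disturbance of that magnitude, holding the $20^\circ$ cone in the linearized model requires more than $79^\circ$ of roll, however strong the rods are. Without panels, no controller keeps that model in its small-angle range.

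## VIII. Conclusion

The best ram pointing error of the linearized satellite has been determined up to constants, jointly in the panel stiffness and in sufficiently large torque and roll limits. A related lower bound holds for the nonlinear dynamics when $\alpha_*>0$, and we have shown it to be sharp only for $J_2=J_3$. The controllers that attain the bounds assume an exact model and noiseless continuous measurements, and their constants have not been optimized.

## Appendix A: Construction of the Control Laws

Let $\chi(x)=\sin^2\pi x$ on $[0,1]$ and $\chi=0$ elsewhere, so that $\chi\in W^{2,\infty}$. A *cutoff on* $[r,r']$ is a rescaled copy of one fixed smooth monotone function, equal to 1 before $r$ and to 0 after $r'$.

We use the following substitution twice. If $\eta$ is supported where $|\cos t|\ge1/2$ and $\psi=\eta/(J_3b_3)$, the product rule gives

$$
\begin{aligned}
\mathcal D(0,0,\psi)&=\ddot\eta+\nu^2\eta+O(|\eta|+|\dot\eta|),\\
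|L(0,0,\psi)|&\le C\big(|\ddot\eta+\nu^2\eta|+|\eta|+|\dot\eta|\big).
\end{aligned} \tag{7}
$$

### Proof of Lemma 1

The operator $Q=P\sum_{k\ge0}(\mathrm{Id}-\mathcal DP)^k$ is causal, satisfies $\mathcal DQ=\mathrm{Id}$, and obeys twice the bounds of $P$. Let $L'=L-J\partial_t^2$, which is of first order. The controller carries a model state $\hat q$, initially at rest, and is defined by

$$
\begin{gathered}
L\hat q=\tau+\hat d,\qquad w=q-\hat q,\\
\hat d=J(2\dot w/\delta+w/\delta^2)-L'w,\qquad \tau=LQ(b\cdot\hat d)-\hat d .
\end{gathered}
$$

The closed loop has a causal Lipschitz right side, so Picard iteration gives a unique solution. By construction $b\cdot\tau=0$ and $\hat q=Q(b\cdot\hat d)$. Moreover $Lw=d-\hat d$, that is,

$$
J(\ddot w+2\dot w/\delta+w/\delta^2)=d .
$$

Hence

$$
X(t):=|w(t)|/\delta^2+|\dot w(t)|/\delta\le C_2\sup_{[0,t]}|d|. \tag{8}
$$

Take $\delta^2\le\min\{\epsilon_0,1/(1+\kappa)\}$. Then $|\hat d|\le CX$, and the claimed bounds follow from $q=\hat q+w$. ∎

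### Proof of Lemma 2

*Solutions of $Zu=0$.* Since $\alpha\ne1$ and $4\sigma=4-2\alpha$, substitution verifies the smooth, even, $\pi$-periodic solution

$$
u_0(t)=1+\frac{2-\alpha}{\alpha-1}\sin^2t .
$$

The formal adjoint of $Z$ satisfies

$$
\begin{gathered}
Z^*\lambda=\sin t\,\ddot\lambda+(2+\alpha)\cos t\,\dot\lambda+3(1-\alpha)\sin t\,\lambda,\\
Z^*(u\sin^{-1-\alpha}t)=\sin^{-1-\alpha}t\;Zu\quad\text{on }(0,\pi).
\end{gathered} \tag{9}
$$

In the variable $x=\sin^2(t/2)$, the equation $Z^*\lambda=0$ is hypergeometric. This gives a second solution of $Zu=0$ on $(0,\pi)$,

$$
u_1(t)=\frac{\sin^{1+\alpha}t}{1+\alpha}\ {}_2F_1\Big(3,\ \alpha-1;\ \frac{3+\alpha}2;\ \sin^2\frac t2\Big).
$$

By Abel's formula, $u_0\dot u_1-\dot u_0u_1=\sin^\alpha t$.

When $a_1+a_2>a_3$, formula 15.4.23 of [13] states that

$$
\lim_{x\uparrow1}\,(1-x)^{a_1+a_2-a_3}\,{}_2F_1(a_1,a_2;a_3;x)=\frac{\Gamma(a_3)\Gamma(a_1+a_2-a_3)}{\Gamma(a_1)\Gamma(a_2)},
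$$

where $\Gamma$ now denotes the gamma function. Therefore

$$
\gamma:=u_1(\pi-)=\frac{2^\alpha\,\Gamma(\frac{3+\alpha}2)\,\Gamma(\frac{1+\alpha}2)}{(1+\alpha)\,\Gamma(\alpha-1)}\ne0 .
$$

Write $\tilde u(t)=u(\pi-t)$. The function $\tilde u_1$ also solves $Zu=0$, and its Wronskian with $u_0$ is $-\sin^\alpha t$. It follows that $u_1+\tilde u_1=\gamma u_0$. In particular, on $(0,\pi)$,

$$
|u_1|+|\dot u_1|\le C,\qquad |\ddot u_1|\le C(1+\sin^{\alpha-1}t).
$$

Put $\lambda_j=u_j\sin^{-1-\alpha}t$, so that $\int_h^{\pi-h}|\lambda_j|\le Ch^{-\alpha}$. Variation of constants solves $Z\phi=F$ by

$$
\phi=Au_0+Bu_1,\qquad \dot A=-\lambda_1F,\qquad \dot B=\lambda_0F. \tag{10}
$$

*Step 1: clearing the singular times.* Let $\Vert f\Vert\le1$, and extend $f$ by zero to $t<0$. For each $k\ge0$, integrate $f$ twice, starting from rest at $k\pi-2h$, and multiply by a cutoff on $[k\pi+h,k\pi+2h]$. Let $\eta_1$ be the sum of these functions. Its $l$-th derivative is $O(h^{2-l})$ for $l\le2$. The remainder $f_1=f-\ddot\eta_1$ is $O(1)$ and vanishes on every $[k\pi-2h,k\pi+h]$.

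*Step 2: steering roll by two yaw pulses.* Use local time $t\in[0,\pi]$ on the $k$-th half orbit. This change of variable multiplies $Z$ by $(-1)^k$. Let $\xi=h^2\chi(t/h-1)$ and $\rho=\ddot\xi$.

Near zero, $\ddot\lambda_0\sim(1+\alpha)(2+\alpha)t^{-3-\alpha}$ and $\lambda_1$ is bounded. So, for small $h$,

$$
\begin{aligned}
I_0&:=\int\lambda_0\rho=\int\lambda_0\tilde\rho=\int\ddot\lambda_0\,\xi\asymp h^{-\alpha},\\
I_1&:=\int\lambda_1(\rho-\tilde\rho)=2\int\lambda_1\rho-\gamma I_0=-\gamma I_0+O(h).
\end{aligned}
$$

Since $\gamma\neq0$, also $|I_1|\asymp h^{-\alpha}$.

Let $F_1=(-1)^{k+1}f_1/s_i$, which is supported in $[h,\pi-2h]$. Apply (10) with $A(0)=A_k$ and $B(0)=0$, where $A_0=0$, and with

$$
F=F_1+x_k(\rho-\tilde\rho)+z_k\tilde\rho,\qquad x_k=\frac{A_k}{I_1},\qquad z_k=-\frac1{I_0}\int\lambda_0F_1 .
$$

This is causal, because $z_k$ is known at time $\pi-2h$, when $\tilde\rho$ begins. These choices give

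$$
B(\pi)=0,\qquad A_{k+1}:=A(\pi)=-\int\lambda_1(F_1+z_k\tilde\rho).
$$

Thus $A_{k+1}$ does not depend on $A_k$. Uniformly in $k$, we obtain in turn

$$
|z_k|\le C,\quad |A_k|\le Ch^{-\alpha},\quad |x_k|\le C,\quad |F|\le C,\quad |A|+|B|\le Ch^{-\alpha}.
$$

Within distance $h$ of $k\pi$ we have $\phi=A_ku_0$, so the pieces join smoothly. Elsewhere $\dot\phi=A\dot u_0+B\dot u_1$ and $\ddot\phi=A\ddot u_0+B\ddot u_1+F/\sin t$. Hence

$$
|\phi|+|\dot\phi|\le Ch^{-\alpha},\qquad |\ddot\phi|\le C(h^{-\alpha}+h^{-1}).
$$

*Step 3: assembly.* On the $k$-th half orbit put

$$
\eta=\eta_1+(-1)^ks_i\big[x_k(\xi-\tilde\xi)+z_k\tilde\xi\,\big].
$$

In global time, $-s_iZ\phi+\ddot\eta=f$. The function $\eta$ is supported within $2h$ of $\pi\mathbb Z$, and its $l$-th derivative is $O(h^{2-l})$ for $l\le2$.

Define $Pf=(\phi,\,0,\,\eta/(J_3b_3))$. By (7), $\mathcal DPf-f=O(h+\kappa h^2)$, which is at most $1/2$ for small $h_0$. The remaining bounds follow from (7) and Step 2. ∎

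### Proof of Lemma 3

*Step 1: clearing the equator crossings.* Let $\Vert f\Vert\le1$. For each $k\ge0$, solve $-s_iZ\phi=f$ from rest at $k\pi+\pi/4$, and multiply by a cutoff on $[k\pi+3\pi/4,\ k\pi+7\pi/8]$. The equation is regular on this range, so the sum $\phi_1$ is $O(1)$ in $W^{2,\infty}$. The remainder $f_1=f+s_iZ\phi_1$ is $O(1)$ and is supported within $\pi/4$ of $\pi\mathbb Z$.

*Step 2: cancelling the yaw oscillation.* Let $T_j=[jh,(j+1)h]$. For small $h$, one of the four cells following $T_j$, say $T_{j'}$, lies at distance at least $h$ from $\pi\mathbb Z$. With $\jmath=\sqrt{-1}$, define

$$
z_j=\frac4h\int_{T_j}f_1e^{-\jmath\nu t}dt,\qquad \rho_j=\chi(t/h-j')\,\mathrm{Re}(z_je^{\jmath\nu t}).
$$

Since $\nu h=2\pi M$, we have $\int\chi(t/h-j')e^{-2\jmath\nu t}dt=0$. Consequently

$$
\int\rho_je^{-\jmath\nu t}dt=\frac{hz_j}4=\int_{T_j}f_1e^{-\jmath\nu t}dt .
$$

It follows that

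$$
\eta_j(t)=\frac1\nu\int_0^t\sin\nu(t-r)\,\big(f_1\mathbf 1_{T_j}-\rho_j\big)(r)\,dr
$$

is supported in $[jh,(j+5)h]$. These supports have bounded overlap, so $\eta=\sum\eta_j$ and $\rho=\sum\rho_j$ satisfy

$$
\ddot\eta+\nu^2\eta=f_1-\rho,\qquad |\dot\eta|\le Ch,\qquad |\eta|\le Ch/\nu\le CM/\kappa .
$$

Both depend causally on $f$. If $5h\le\pi/12$, then (7) applies to $\psi=\eta/(J_3b_3)$ and gives

$$
\mathcal D(\phi_1,0,\psi)=f-\rho+O(h),\qquad |L(\phi_1,0,\psi)|\le C .
$$

It remains to generate $\rho$. Write $\rho=\mathrm{Re}(\zeta e^{\jmath\nu t})$ with $\zeta=\sum z_j\chi(t/h-j')$. The $l$-th derivative of $\zeta$ is $O(h^{-l})$ for $l\le2$. Note also that $\nu\ge M$.

*Step 3a: generation through roll.* Let $\phi_2=-\rho/(\nu^2b_1)$. On the support of $\zeta$ we have $|b_1|\ge h/C$, so the $l$-th derivative of $\zeta/b_1$ is $O(h^{-l}/|b_1|)$. Hence

$$
b_1\ddot\phi_2=\rho+O(1/M),\qquad |\phi_2|+|\dot\phi_2|\le C/M,\qquad |\ddot\phi_2|\le C/h .
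$$

Then $Pf=(\phi_1+\phi_2,0,\psi)$ has residual $O(h+1/M)$, which proves part 1.

*Step 3b: generation through pitch.* Let $\theta=\rho/(c_i\sigma\nu^2)$. Since $J_2\ddot\rho+\kappa\rho=-\sigma\nu^2\rho+O(\nu^2/M)$, we have

$$
L(0,\theta,0)=\Big(-\frac\rho{c_i}+O\big(1/(\Delta M)\big)\Big)e_2,\qquad |\theta|\le\frac C{\Delta\kappa}\le\frac{CM}\kappa .
$$

As $b_2=-c_i$, the map $Pf=(\phi_1,\theta,\psi)$ has residual $O(h+1/(\Delta M))$, which proves part 2. ∎

## Appendix B: Proof of Theorem 1

Put $V=\min\{U,R\}$, and assume $V\ge1$.

### Lower Bounds

The operator $L$ is formally self-adjoint. Hence, whenever the boundary terms vanish,

$$
\int\lambda\,\mathcal Dq=\int q\cdot L(\lambda b),\qquad\text{where}\quad (L(\lambda b))_1=-s_iZ^*\lambda. \tag{11}
$$

Fix an admissible controller with worst-case error $\epsilon$. We may assume $\epsilon\le1$, since otherwise (13) and (14) below are trivial.

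In the first two arguments, $q$ and $\tau$ denote the *differences* between the responses to a yaw disturbance $d=d_3e_3$ and to $d=0$. They satisfy (3) and $b\cdot\tau=0$, with $|y|\le2\epsilon$, $|\phi|\le2R$ and $|\tau|\le2U$. The first row of (3) integrates to $\dot\phi=g\psi+\int_0^t(\tau_1-4\sigma\phi)$. By Gronwall's inequality,

$$
|\phi(t)|+|\dot\phi(t)|\le C(Ut+\epsilon),\qquad 0\le t\le1. \tag{12}
$$

In particular $|\phi|\le CV$ on $[0,1]$.

*1) A step after the singular time.* Suppose $\sigma\neq1/2$. Choose $t_0\le1$ with $u_0\ge1/2$ on $[0,t_0]$. For $h\le t_0/4$ take $d_3=\mathbf 1_{[h,t_0]}$. By causality, $q$ vanishes on $[0,h]$.

Apply (11) on $[h,t_0]$, with $\lambda$ equal to $\lambda_0$ times a cutoff on $[t_0/2,t_0]$. Since $b_3\ge s_i$ on $[0,1]$, the left side is at least $h^{-\alpha}/C$.

By (9), the first component of $L(\lambda b)$ vanishes on $[h,t_0/2]$, and it is $O(1)$ afterwards. The other two components are $O(t^{-3-\alpha}+\kappa t^{-1-\alpha})$. Thus

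$$
h^{-\alpha}\le CV+C\epsilon\,(h^{-2}+\kappa)\,h^{-\alpha}.
$$

Choosing $h^{-\alpha}$ to be a sufficiently large constant multiple of $V$ gives

$$
1/E\le C(\kappa+V^p). \tag{13}
$$

*2) A resonant burst at the singular time.* For $\ell\le1$ let

$$
\lambda=\chi(t/\ell)\cos(\nu t-\vartheta),\qquad d_3=\operatorname{sgn}\lambda .
$$

Averaging over $\vartheta$ shows that it can be chosen with $\int|\lambda|\ge\ell/\pi$. On $[0,\ell]$ we have $|b_1\tau_1|\le CU\ell$. The last two rows of (3), together with $b\cdot\tau=0$ and (12), therefore give

$$
b_2(J_2\ddot\theta+\kappa\theta)+b_3(J_3\ddot\psi+\kappa\psi)=b_3d_3+O(U\ell+\epsilon).
$$

Multiply by $\lambda$ and integrate by parts twice. Since $\kappa-J_3\nu^2=0$ and $|b_2(\kappa-J_2\nu^2)|=\Delta\nu^2$, we obtain

$$
(s_i-CU\ell)\int|\lambda|\le C\epsilon\ell\,\big(\ell^{-2}+\nu/\ell+\Delta\kappa\big).
$$

Choosing $\ell$ to be a sufficiently small constant multiple of $1/U$ gives

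$$
1/E\le C\big(U^2+U\sqrt\kappa+\Delta\kappa\big). \tag{14}
$$

*3) A field-aligned disturbance.* Now let $q$ be any bounded solution for $d=\bar d\,b/|b|$. Direct calculation gives

$$
Lb=\big(3(1-2\sigma)s_i\sin t,\ \ -c_i(\kappa+3-3J_3),\ \ (2\kappa-3g)s_i\cos t\big).
$$

Apply (11) with $\lambda=\chi(t/T)$, for which $L(\lambda b)=\lambda Lb+O(1/T)$. Bound the right side by absolute values, divide by $\int\lambda=T/2$, and let $T\to\infty$. The Cauchy–Schwarz inequality for the orbital average then gives (6). For $\sigma=1/2$ the roll term vanishes, and so

$$
1/E\le C(\kappa+1). \tag{15}
$$

*Combination.* If $\kappa\le U^2$, then $N_P=\kappa$ and the bracket in (14) is at most $3U^2$. Together, (13) and (14) give $1/E\le C(N_P+N_R)$.

If $\kappa>U^2$, that bracket is at most $2(U\sqrt\kappa+\Delta\kappa)\le4N_P$, and the same conclusion holds.

For $\sigma=1/2$ and $\kappa\ge1$, using (15) in place of (13) gives $1/E\le CN_P$.

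### Upper Bounds

We first show, for every $\sigma$, that

$$
E\le C/N_P\qquad\text{when }\kappa,U,R\text{ exceed a constant}. \tag{16}
$$

Suppose $\Delta\sqrt\kappa\le U$. Use part 1 of Lemma 3 with $M=\lceil C_1\max\{1,\sqrt\kappa/U\}\rceil$. Then $1/h\le CU/C_1$, so for a large fixed $C_1$ the feedback of Lemma 1 respects the torque limit. Also $h\le CC_1(\kappa^{-1/2}+U^{-1})\le h_1$ for large $\kappa$ and $U$. The roll is $O(1)$, and the error is at most $C/\min\{\kappa,U\sqrt\kappa\}\le2C/N_P$.

Suppose instead $\Delta\sqrt\kappa>U$. Use part 2 with $M=\lceil M_0/\Delta\rceil$, for which $h\le C/U\le h_1$. Torque and roll are $O(1)$, and the error is at most $C/(\Delta\kappa)\le2C/N_P$. This proves (16) and completes the case $\sigma=1/2$.

Now let $\sigma\ne1/2$, and put $h=C_1N_R^{-1/2}$. Then $h^{-1}\le U/C_1$ and $h^{-\alpha}\le V/C_1^\alpha$. Fix $C_1$ so large that the bounds supplied by Lemmas 1 and 2 respect both limits. For large $U$ and $R$ we have $h\le h_0$. Set $c_1=h_0/C_1^2$.

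If $\kappa\le c_1N_R$, Lemma 2 applies and gives $E\le C/N_R$. In this case $N_P\le c_1N_R$.

If $\kappa>c_1N_R$, then $\kappa$ is large and (16) applies. In this case $U\ge\sqrt{N_R}$ gives $N_P\ge\min\{c_1,\sqrt{c_1}\}\,N_R$.

In both cases $E\le C/(N_P+N_R)$.

Finally, $u_0$, $u_1$ and $\gamma$ vary continuously with $\alpha\ne1$, and every factor $1/\sigma$ has been displayed through $\Delta$. The constants are therefore locally uniform in $J$ under conditions 1–3, including near $J_2=J_3$. ∎

## Appendix C: Proof of Theorem 2

Here constants may also depend on $K$ and $\Lambda$. The left side of (2) has the form

$$
\mathcal N(q)=\mathcal M(q)\ddot q+\mathcal G(q,\dot q)-\tau^{ad}(q),
$$

where $\mathcal M$ and $\mathcal G$ are smooth and periodic in the angles, and $\mathcal M$ is invertible for $|\theta|<\pi/2$. When $y\equiv0$,

$$
H=\big(\dot\phi,\ -J_2\cos^2\phi-J_3\sin^2\phi,\ -\tfrac12\sigma\sin2\phi\big),
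$$

and substitution gives

$$
\mathcal N(\phi,0,0)=\big(\ddot\phi+2\sigma\sin2\phi,\ \ \sigma\dot\phi\sin2\phi,\ \ (1-\sigma\cos2\phi)\dot\phi\big). \tag{17}
$$

### Part 1

The given orbit contains an interval $[k\pi,k\pi+1]$, which we shift to $[0,1]$. For odd $k$ we replace $b$ by $-b$ and $c_i$ by $-c_i$. This changes neither the torque constraint nor $\alpha_*$.

We may assume $\epsilon\le1$. Then $|\ddot q|\le C$ on $[0,1]$, and interpolation between $|y|\le\epsilon$ and $|\ddot y|\le C$ gives $|\dot y|^2\le C\epsilon$. Expanding in $(y,\dot y)$ and using (17),

$$
\begin{aligned}
b\cdot d={}&-s_i\big[\sin t\,(\ddot\phi+2\sigma\sin2\phi)-\beta(t,\phi)\dot\phi\big]\\
&+G_2(t,\phi)\cdot\ddot y+G_1(t,\phi,\dot\phi)\cdot\dot y+O(\epsilon),
\end{aligned} \tag{18}
$$

where $G_1$ and $G_2$ are smooth and

$$
\beta(t,\phi)=2\cos t\,(1-\sigma\cos2\phi)-\sigma\cot i_m\sin2\phi\ \ge\ \alpha_*-Ct^2 .
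$$

Along any trajectory under consideration, $G_2$ is $O(1)$ in $W^{2,\infty}$ and $G_1$ is $O(1)$ in $W^{1,\infty}$.

For $h\le1/4$, let $q^0$ and $q^1$ be the responses to $d=0$ and $d=\bar d\,e_3\mathbf 1_{[h,1]}$. They agree up to time $h$, so $v=\phi^1-\phi^0$ satisfies $|\dot v|\le Ct$ and $|v|\le Ct^2$. With $\beta^1(t)=\beta(t,\phi^1(t))$, the difference of the two square brackets in (18) is

$$
\sin t\,\ddot v-\beta^1\dot v+O(|\sigma|t^2).
$$

Let $\Theta$ be a cutoff on $[1/2,1]$, and define

$$
\mu(t)=\exp\Big(-\int_h^t\frac{\beta^1(r)}{\sin r}\,dr\Big),\qquad \lambda=\frac{\Theta\mu}{\sin t}.
$$

Then $\mu\le C(h/t)^{\alpha_*}$ on $[h,1]$ and $\mu\ge1/C$ on $[h,2h]$. Since $\beta^1$ and $\dot\beta^1$ are bounded, the $l$-th derivative of $\lambda$ is $O(\mu t^{-1-l})$ for $l\le2$. Moreover,

$$
\lambda\,(\sin t\,\ddot v-\beta^1\dot v)=\Theta\,\frac{d}{dt}(\mu\dot v).
$$

Multiply the difference of the two equations (18) by $\lambda$ and integrate over $[h,1]$. Integrate by parts in the expression just displayed and in the terms containing $\dot y$ and $\ddot y$. The boundary terms at $1$ vanish. Those at $h$ depend only on the common state at that time, and so they cancel. We obtain

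$$
\frac{\bar d}C\le\int_h^1|\dot\Theta\mu\dot v|\,dt+|\sigma|\int_h^1\mu t\,dt+\epsilon\int_h^1\mu t^{-3}dt\le Ch^{\alpha_*}+C\epsilon h^{-2}.
$$

For the middle integral we used that $\alpha_*<2$ whenever $\sigma\ne0$.

Choose $h^{\alpha_*}$ to be a sufficiently small constant multiple of $\bar d$. Then $\epsilon\ge\bar dh^2/C$, which is the claim.

### Part 2

Let $L_0$ be $L$ with $\kappa=0$. When $\sigma=0$ we have $\mathcal M(\phi,0,0)=J$, and (17) equals $L_0(\phi,0,0)$ for every roll history. Therefore, while $|y|$, $|\dot q|$ and $|\tau|$ are at most one, equation (2) can be written as

$$
L_0q=\tau+d+r,\qquad |r|\le C(|y|+|\dot y|).
$$

Apply the feedback of Lemmas 1 and 2 for $L_0$, with $h^2=C_1\bar d$ and $\delta\le h$. Picard iteration gives a unique local solution, and (8) holds with $d+r$ in place of $d$.

Consider any initial interval on which the continuous function $X$ is at most $3C_2\bar d$. There $|\hat d|\le C\bar d$. Since $\alpha=2$, causality and the bounds of Lemma 2 give

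$$
|\tau|+|\phi|+|\dot\phi|\le C\bar dh^{-2}=C/C_1,\qquad |y|\le Ch^2\bar d,\qquad |\dot y|\le Ch\bar d .
$$

Fix $C_1$ large and then take $\bar d$ small. We obtain $|\tau|,|\dot q|,|y|\le\min\{1,\Lambda\}$ and $|r|\le Ch\bar d\le\bar d$. Now (8) improves the assumed bound to $X\le2C_2\bar d$.

By continuation, the solution exists and these estimates hold for all time. In particular $|y|\le CC_1\bar d^{\,2}$. ∎
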